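\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\diam}{\operatorname{Diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Linear Minimization from Coarse Projections:\\ A Sharp Threshold and the Exact Exponent}
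\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One Euclidean projection onto a compact convex set is enough to minimize a linear function over it to any accuracy, even if the squared distance carries a bounded additive error. We determine what happens under multiplicative error, when the oracle returns a feasible point at most $\gamma$ times farther away than the nearest one. Let $\eps$ be the required accuracy relative to the diameter, and put $\kappa=\gamma\sqrt{1-\eps^2}$. If $\kappa\le1$, one call suffices. If $\kappa>1$, then $\kappa^d$ calls are necessary and sufficient in dimension $d$, up to polynomial factors. In particular, high-accuracy linear minimization takes polynomially many calls if and only if $\gamma=1+\mathcal O(\log d/d)$. The threshold $\kappa=1$ also holds for running time: above it there are explicit sets on which coarse projection takes polynomial time and linear minimization does not, unless $\mathrm{NP}=\mathrm{RP}$.
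\end{abstract}

\section{Introduction}\label{sec:intro}

The Frank--Wolfe method replaces projection by a linear minimization oracle (LMO) \cite{Jaggi,FG}. The premise is that linear minimization is the cheaper operation, and for many particular sets the best known algorithms support it \cite{CP}. Woodstock \cite{Woodstock} gave a justification valid for every compact convex set: the projection of $-tg$ nearly minimizes $\ip g\cdot$ when $t$ is large. Hu \cite{Hu} showed that this survives an additive error $K$ in the squared distance, and concluded that coarse projection is no cheaper than accurate linear minimization.

At distance $t$ from the set, however, an additive error $K$ is a relative error of order $K/t^2$. The projections in that reduction thus become arbitrarily precise in relative terms. We ask whether the conclusion holds for projections that are equally coarse at all scales.

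Let $d\ge3$, let $\|\cdot\|$ be the Euclidean norm, and let $C\subset\RR^d$ be compact and convex, with a known point and a known bound $D$ on its diameter. For $\gamma\ge1$, a \emph{$\gamma$-projection oracle} answers a query $y\in\RR^d$ with a point $p$ such that
\begin{equation}\label{eq:oracle}
p\in C,\qquad \|y-p\|\le\gamma\,\dist(y,C).
\end{equation}
The answer may depend on the whole history of the computation. For $\eps\in(0,1)$, an \emph{$\eps$-LMO} receives $g\in\RR^d$ and returns $x$ such that
\begin{equation}\label{eq:lmo}
x\in C,\qquad \ip gx\le\min_{c\in C}\ip gc+\eps D\|g\|.
\end{equation}
Unless stated otherwise, we translate and scale so that $0\in C$, $D=1$ and $\|g\|=1$. Let $N(d,\gamma,\eps)$ be the least worst-case number of calls with which a randomized algorithm achieves \eqref{eq:lmo} with probability at least $2/3$, for every such $C$, every $g$ and every oracle. As in \cite{Woodstock}, algorithms compute with real numbers, except in Section~\ref{sec:turing}. The symbol $\poly$ denotes a polynomial with absolute degree and coefficients.

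Condition \eqref{eq:oracle} is the usual guarantee in approximate nearest neighbor search \cite{AMNSW} and in model-based compressed sensing, where its effect on particular iterations has been studied. Hegde, Indyk and Schmidt \cite{HIS} showed that an oracle which keeps answering $0$ can stall iterative hard thresholding. Golbabaee and Davies \cite{GD} proved recovery guarantees for projected gradient descent when $\sqrt{\gamma^2-1}$ is small, and gave an example in which that method otherwise diverges.

A $\gamma$-projection also decides membership in $C$. If a ball inside $C$ is given, membership queries suffice for optimization in polynomial time \cite{GLS,LSV}; without such a ball they do not \cite{GLS}. The reductions of \cite{Woodstock,Hu} assume no inner ball, and neither do we. Dimension-dependent error thresholds are known for other oracles, notably for inexact function values \cite{BLNR,SV}. We know of no earlier determination of $N(d,\gamma,\eps)$.

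The answer is governed by the single number
\[
\kappa:=\gamma\sqrt{1-\eps^2}.
\]
We prove three results.
\begin{enumerate}[(i)]
\item \textbf{The cost of linear minimization.} If $\kappa\le1$, then $N(d,\gamma,\eps)\le1$. If $\kappa>1$, then
\[
\kappa^{d-2}\ \le\ N(d,\gamma,\eps)\ \le\ \kappa^{d}\,\poly\bigl(d,\gamma,\log(1/\eps)\bigr)
\]
(Theorems~\ref{thm:one}, \ref{thm:lower} and~\ref{thm:upper}). Hence $N(d,\gamma,\eps)^{1/d}\to\max\{1,\kappa\}$ for all fixed $\gamma$ and $\eps$. Most of the work goes into the upper bound.
\item \textbf{The cost is paid only once.} After a preprocessing step with $\gamma^d\poly(d,\log(\gamma/\tau))$ calls, every $1$-Lipschitz convex function can be minimized over $C$ to accuracy $\tau$ with $\poly(d,\log(1/\tau))$ calls (Theorem~\ref{thm:prep}).
\item \textbf{Coarse projection can be cheaper than an LMO.} For all fixed $\gamma,\eps$ with $\kappa>1$, there are explicit sets with a polynomial-time $\gamma$-projection and, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time $\eps$-LMO. There is such a separation even for $\gamma=1+d^{-0.49}$ and $\eps=d^{-1/4}$ (Theorem~\ref{thm:turing}).
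\end{enumerate}

\section{Linear Minimization with One Coarse Projection}\label{sec:one}

We use the distant query of \cite{Woodstock,Hu}. The error in \eqref{eq:oracle} grows with the distance, so the distance must now be tuned to the accuracy.

\begin{theorem}[One call]\label{thm:one}
Suppose $\kappa\le1$, and let $p$ be a $\gamma$-projection of $-g/\eps$. Then the better of the two points $0$ and $p$ satisfies \eqref{eq:lmo}.
\end{theorem}
\begin{proof}
Let $x^*$ minimize $\ip g\cdot$ over $C$, and put $t=1/\eps$ and $u=-\ip g{x^*}-\eps$. If $u\le0$, the point $0$ satisfies \eqref{eq:lmo}. Otherwise $0<u<1<t$, and $\|x^*\|\le1$ gives
\[
\|p+tg\|^2\le\gamma^2\|x^*+tg\|^2\le\gamma^2(t^2-1-2tu)=\kappa^2t^2-2\gamma^2tu\le(t-u)^2 .
\]
Thus $\ip gp+t\le\|p+tg\|\le t-u$, which says that $\ip gp\le\ip g{x^*}+\eps$.
\end{proof}

\section{An Exponential Lower Bound}\label{sec:lower}

As in \cite{HIS}, the adversary answers $0$ whenever it may. The hard set is a segment in a hidden direction. We first record a standard estimate.

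\begin{lem}[Spherical caps]\label{lem:cap}
Let $z$ be uniform on the unit sphere of $\RR^{m+1}$, let $u$ be a unit vector, and let $0<\psi<\pi/2$. Then
\[
\frac{\sin^m\psi}{2(m+1)}\le\Pr\bigl[\ip uz\ge\cos\psi\bigr]\le\frac{\sin^m\psi}{2}.
\]
\end{lem}
\begin{proof}
The case $m=0$ is clear. For $m\ge1$ the cap has area $\sin^m\psi\int(1-\|x\|^2\sin^2\psi)^{-1/2}dx$, where the integral is over the unit ball of $\RR^m$. This integral is at least the volume $\omega_m$ of that ball and at most the area of a hemisphere. The sphere has area $(m+1)\omega_{m+1}\le2(m+1)\omega_m$.
\end{proof}

Write $y'$ for the component of $y$ orthogonal to $g$. For $\eps'\in(0,1)$ and a unit vector $z\perp g$, put
\begin{equation}\label{eq:w}
w(z):=-\eps'g+\sqrt{1-\eps'^2}\,z,\qquad\kappa':=\gamma\sqrt{1-\eps'^2}.
\end{equation}

\begin{lem}[When $0$ is a valid answer]\label{lem:zero}
If $\kappa'>1$ and $\ip{y'}z\le\sqrt{1-\kappa'^{-2}}\,\|y'\|$, then $\|y\|\le\gamma\dist(y,\RR_+w(z))$.
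\end{lem}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\ip y{w(z)}\le\eps'|\ip yg|+\sqrt{(1-\eps'^2)(1-\kappa'^{-2})}\,\|y'\|\le\sqrt{1-\gamma^{-2}}\,\|y\|.
\]
Now use $\dist(y,\RR_+w(z))^2=\|y\|^2-\max\{\ip y{w(z)},0\}^2$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If $\kappa>1$, then $N(d,\gamma,\eps)\ge\kappa^{d-2}$.
\end{theorem}
\begin{proof}
Take $\eps'>\eps$ with $\kappa'>1$. Let $C=[0,w(z)]$, with $z$ uniform on the unit sphere of $g^\perp$. The oracle answers $0$ if this is valid, and gives the exact projection otherwise.

Fix the random choices of an algorithm with $N$ calls, and let $\hat x$ be its output when all answers are $0$. Apply Lemmas~\ref{lem:cap} and~\ref{lem:zero} to each query of that run. They show that the run on $C$ differs from it with probability at most $\frac N2\kappa'^{-(d-2)}$. The point $0$ violates \eqref{eq:lmo}, and a fixed $\hat x\ne0$ lies in $C$ with probability zero. Averaging over the random choices gives $\frac23\le\frac N2\kappa'^{-(d-2)}$. Let $\eps'\downarrow\eps$.
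\end{proof}

\begin{rem}[The sets need not be thin]
For $0<r<1/2$, replace the segment by $C=\conv(\{0\}\cup B((1-r)w(z),r))$, which has diameter $1$. Define $\gamma_r$ by $1/\gamma_r=1/\gamma+r/(1-r)$. Every $x\in C$ lies within $r\|x\|/(1-r)$ of $\RR_+w(z)$, and $\|\proj_Cy\|\le\|y\|$. Consequently, if $\|y\|\le\gamma_r\dist(y,\RR_+w(z))$, then $0$ is a valid answer to $y$, and $y\notin C\setminus\{0\}$. Treating $\hat x$ as one more query, the same proof gives $N+1\ge(\gamma_r\sqrt{1-\eps^2})^{d-2}$. So the cost stays exponential for bodies that contain a ball of small constant radius in an unknown position.
\end{rem}

The two theorems identify the error floor caused by coarse projections.

\begin{cor}[Frank--Wolfe with coarse projections]\label{cor:fw}
Let $\gamma>1$ and $\diam(C)\le D$. Let $f$ be convex and $L$-smooth on $C$, with $\|\nabla f\|\le G$ there and minimum $f^*$. With one $\gamma$-projection per iteration, the Frank--Wolfe method achieves
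\[
f(x_k)-f^*\le\frac{2LD^2}{k+2}+\sqrt{1-\gamma^{-2}}\;GD\qquad(k\ge1).
\]
For fixed $\eps<\sqrt{1-\gamma^{-2}}$, every method that guarantees error $\eps GD$ needs exponentially many calls in $d$.
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:one} with $\eps_0=\sqrt{1-\gamma^{-2}}$ as the LMO, and take step sizes $\alpha_k=2/(k+2)$. As in \cite{Jaggi,FG}, smoothness and convexity show that $h_k=f(x_k)-f^*-\eps_0GD$ satisfies $h_{k+1}\le(1-\alpha_k)h_k+\frac12\alpha_k^2LD^2$. Induction gives the bound. The second claim is Theorem~\ref{thm:lower}, with $f$ linear.
\end{proof}

\section{High Accuracy from Coarse Projections}\label{sec:frames}

Our algorithms maintain a convex subset $P\subseteq C$ over which optimization is cheap, and try to force an answer outside $P$. Each such answer will double a bounded potential. The exchange step below is the one used for barycentric spanners \cite{AK}. We add a separate length scale for each dimension, because $C$ may be arbitrarily thin in unknown directions.

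Fix a small $\zeta\in(0,1/2)$ and put $M=12d^2$. A \emph{frame} is a matrix $V=(v_1,\dots,v_k)$ whose columns are linearly independent points of $C$, where $0\le k\le d$. Decompose $x\in\RR^d$ as $x=V\lambda(x)+x^\perp$, with $x^\perp$ orthogonal to the columns. Define
\[
B_V:=\bigl\{x:\ \|\lambda(x)\|_\infty\le2,\ \|x^\perp\|\le2\zeta^{k+1}\bigr\},\qquad P:=C\cap MB_V .
\]
An oracle answer outside $B_V$ is an \emph{escape}. In particular, every answer outside $P$ is an escape. The \emph{height} of $v_i$ is its distance from the span of the other columns. The frame is \emph{reduced} if all heights exceed $\zeta^k/2$. The norm of the functional $\lambda_i$ is the reciprocal of the height of $v_i$, so a reduced frame satisfies
\begin{equation}\label{eq:coord}
|\lambda_i(x)|\le2\zeta^{-k}\|x\|\qquad(x\in\RR^d).
\end{equation}

\begin{algorithm}[h]
\caption{Frame refinement}\label{alg:frame}
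\begin{algorithmic}[1]
\State \textbf{Input:} $\zeta$ and a \emph{test}, that is, a finite procedure that queries the oracle given a frame.
\State Start with the empty frame $V$.
\Loop
\State While some column has height at most $\zeta^k/2$, delete it and decrease $k$.
\State Run the test, aborting at the first escape $p$. If no escape occurs, \textbf{stop}.
\State If $\|p^\perp\|>2\zeta^{k+1}$, append $p$ to $V$. Otherwise replace by $p$ a column $v_i$ with $|\lambda_i(p)|>2$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lem}[Few restarts]\label{lem:phases}
Algorithm~\ref{alg:frame} starts its test at most $J:=1+\lceil d^2\log_2(1/\zeta)\rceil$ times.
\end{lem}
\begin{proof}
Let $\Psi(V)=\zeta^{-k(k+1)/2}\sqrt{\det V^\top V}$. Initially $\Psi=1$, and always $\Psi\le\zeta^{-d^2}$ since $\|v_i\|\le1$. Deleting a column of height $h$ multiplies $\Psi$ by $\zeta^k/h$. Appending $p$ multiplies it by $\|p^\perp\|/\zeta^{k+1}$. Replacing $v_i$ by $p$ multiplies it by at least $|\lambda_i(p)|$. Each of these factors is at least $2$.
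\end{proof}

We use the following theorem of Gr\"otschel, Lov\'asz and Schrijver \cite[Theorem 4.3.13]{GLS}. Let $K\subset\RR^k$ be a convex body with given inner and outer balls. A \emph{weak membership oracle} receives $u$ and a tolerance $\delta>0$, and correctly asserts either $\dist(u,K)\le\delta$ or $B(u,\delta)\not\subseteq K$. Given this oracle, an evaluation oracle for a convex $f:\RR^k\to\RR$, and a rational $\eta>0$, a deterministic oracle-polynomial algorithm finds $u$ with
\begin{equation}\label{eq:gls}
\dist(u,K)\le\eta,\qquad f(u)\le f(v)+\eta\quad\text{whenever }B(v,\eta)\subseteq K.
\end{equation}

\begin{lem}[Optimization over $P$]\label{lem:access}
For every $\tau\in(0,1)$ one can choose $\zeta$, with $\log(1/\zeta)\le\poly(d,\log(\gamma/\tau))$, so that the following holds. Let $V$ be reduced. Let $\varphi$ be a $1$-Lipschitz convex function on $\RR^d$ that we can evaluate, or one of the functions $\pm\lambda_i$. There is a deterministic procedure with $\poly(d,\log(1/\tau))$ calls which, if all answers lie in $P$, returns $p\in P$ with $\varphi(p)\le\min_P\varphi+\tau$. The point $p$ is $0$ or one of the answers.
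\end{lem}
\begin{proof}
If $k=0$, then $P\subseteq B(0,2M\zeta)$ and we return $0$. Let $k\ge1$ and $K=\lambda(P)$. Then $K\subseteq[-2M,2M]^k$. Also $K$ contains $0$ and the standard basis, hence the ball of radius $\frac1{2k}$ about $a=\frac1{2k}(1,\dots,1)$. The function $f(u)=\varphi(Vu)-\varphi(0)$ is convex and $\sqrt d$-Lipschitz, and
\begin{equation}\label{eq:fphi}
|\varphi(x)-\varphi(0)-f(\lambda(x))|\le2M\zeta\qquad(x\in P).
\end{equation}

Put $\nu=4\gamma M\sqrt d\,\zeta$. Given $u\in\RR^k$, query $Vu$ and let $p\in P$ be the answer. If $u\in K$, then $\dist(Vu,C)\le2M\zeta^{k+1}$, so \eqref{eq:oracle} and \eqref{eq:coord} give
\begin{equation}\label{eq:member}
\|u-\lambda(p)\|\le\nu.
\end{equation}
Conversely, \eqref{eq:member} implies $\dist(u,K)\le\nu$. Checking \eqref{eq:member} is therefore a weak membership oracle for all tolerances $\delta\ge\nu$.

Run the algorithm for \eqref{eq:gls} with $\eta=1/\lceil34Md^2/\tau\rceil$. Its running time is at most $T_0=\poly(d,\log(1/\tau))$, independently of $V$, $\varphi$ and $\zeta$. Every tolerance it requests is thus at least $2^{-T_0}$. Choose $\zeta$ so that $\nu\le2^{-T_0}$ and $\sqrt d\,\nu+4M\zeta\le\tau/2$.

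Let $u$ be the output, let $u^*$ minimize $f$ on $K$, and put $\rho=2k\eta$. The point $v=(1-\rho)u^*+\rho a$ is admissible in \eqref{eq:gls}. The point $\bar u=(u+\rho a)/(1+\rho)$ lies in $K$, and $u-\bar u=\rho(\bar u-a)$. Since $\diam(K)\le4M\sqrt d$,
\[
f(\bar u)\le f(u^*)+\eta+8Md\rho\le f(u^*)+\tau/2 .
\]
Return the answer $p$ to the query $V\bar u$. By \eqref{eq:fphi} and \eqref{eq:member}, its error is at most $\tau/2+\sqrt d\,\nu+4M\zeta\le\tau$.
\end{proof}

A test that probes random directions orthogonal to the frame now gives the following result, proved in Appendix~A.

\begin{theorem}[One-time preprocessing]\label{thm:prep}
Let $\tau\in(0,1)$. With $\gamma^d\poly(d,\log(\gamma/\tau))$ calls one can compute a reduced frame that satisfies $P=C$ with probability at least $2/3$. Given such a frame, every $1$-Lipschitz convex function on $\RR^d$ that we can evaluate can be minimized over $C$ to accuracy $\tau$, deterministically and with a feasible output, using $\poly(d,\log(1/\tau))$ calls.
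\end{theorem}

\section{A Matching Upper Bound at Every Accuracy}\label{sec:upper}

Theorem~\ref{thm:prep} matches the lower bound when $\eps=\mathcal O(d^{-1/2})$. For constant $\eps$ it is exponentially wasteful, because it finds all of $C$. To solve \eqref{eq:lmo} we only need to detect the parts of $C$ that improve on $P$ by $\eps$.

Write $d_S(y)=\dist(y,S)$. A query $y$ with $d_P(y)>\gamma d_C(y)$ forces an answer outside $P$. The next proposition gives a distribution, depending on $P$ but not on $C$, that produces such a query with probability about $\kappa^{-d}$. In this sense no pair $P\subseteq C$ is harder than the point and segment of Section~\ref{sec:lower}.

\begin{prop}[Forcing an escape]\label{prop:detect}
Suppose $\eps^2\ge1/d$ and $\kappa^2\ge1+1/d$. Let $0\in P\subseteq C$ be compact convex sets with $\diam(C)\le1$ and $\min_P\ip g\cdot\ge\min_C\ip g\cdot+\eps$. Put
\[
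b=\frac{\gamma^2\eps^2}{\kappa^2-1},\qquad\sigma=\frac1{16d^5\gamma^4},\qquad\beta=\frac{\sqrt{bd}}{\sigma},
\]
and let $\mu$ be the probability measure with density proportional to $e^{-U}$, where
\[
U(y)=\frac{d_P(y)^2}{2\sigma^2}+\beta\ip gy+\frac12\|y\|^2 .
\]
Then
\[
\mu\{y:\ d_P(y)>\gamma\,d_C(y)\}\ \ge\ q_0:=\frac{\sigma^2}{6000\,\gamma^2}\,\kappa^{-d}.
\]
\end{prop}

The linear term in $U$ is familiar from simulated annealing \cite{KV}, and the squared distance from Moreau--Yosida regularized sampling \cite{BDMP}. The proof, in Appendix~B, uses Cram\'er's exponential change of measure, with an isoperimetric inequality in place of a limit theorem.

Lemma~\ref{lem:access} evaluates $d_P$ accurately, so a Metropolis chain can sample from $\mu$. Using these samples as the test in Algorithm~\ref{alg:frame} gives our main upper bound, proved in Appendix~C.

\begin{theorem}[Upper bound]\label{thm:upper}
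If $\kappa>1$, then $N(d,\gamma,\eps)\le\kappa^d\poly(d,\gamma,\log(1/\eps))$.
\end{theorem}

\paragraph{Discussion.}
Let $\gamma$ depend on $d$. If $\gamma=1+\mathcal O(\log d/d)$, then $N(d,\gamma,\eps)\le\poly(d,\log(1/\eps))$ for all $\eps$, with a degree depending on the implied constant. Conversely, a polynomial bound at $\eps=1/d$ forces $\gamma=1+\mathcal O(\log d/d)$, by Theorem~\ref{thm:lower}. This is therefore exactly the relative precision at which projection can replace an accurate LMO on all compact convex sets at polynomial cost.

\section{Coarse Projection vs.\ Linear Minimization in Polynomial Time}\label{sec:turing}

An oracle lower bound leaves open that an algorithm with a full description of $C$ could do better. We now work with Turing machines and rational vectors. A \emph{family} assigns to each string in some set of admissible strings a compact convex set $C\ni0$ with $\diam(C)\le1$, whose dimension is at most the length of the string. Algorithms receive the string and need only be correct on admissible strings.

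For rational $\eps$ with $\kappa\le1$, Theorem~\ref{thm:one} turns a polynomial-time $\gamma$-projection for any family into a polynomial-time $\eps$-LMO for unit vectors $g$. This range cannot be enlarged.

\begin{theorem}[Computational separation]\label{thm:turing}
Suppose that either
\begin{enumerate}[(a)]
\item $\gamma$ and $\eps$ are constants with $\kappa>1$, or
\item $\gamma=1+d^{-1/2+\alpha}$ and $\eps=d^{-1/4}$, for a constant $\alpha\in(0,1/2)$.
\end{enumerate}
Then there is a family of rational polytopes that has a deterministic polynomial-time $\gamma$-projection, but has no randomized polynomial-time $\eps$-LMO unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The proof, in Appendix~D, replaces the random direction $z$ of Section~\ref{sec:lower} by a Reed--Solomon encoding of a satisfying assignment. Whenever $0$ is not a valid answer, the query is correlated with this encoding, and list decoding recovers the assignment. Encoding NP witnesses with list-decodable codes is an idea of Kumar and Sivakumar \cite{KS}.

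\section{Conclusion}

Under multiplicative error, the comparison between projection and linear minimization is decided by $\kappa=\gamma\sqrt{1-\eps^2}$. An $\eps$-LMO costs one $\gamma$-projection if $\kappa\le1$, and $\kappa^d$ of them, up to polynomial factors, otherwise. We have not optimized these factors, which are large. For explicitly described sets, we leave open whether the separation extends to errors $\gamma-1$ between $\log d/d$ and $d^{-1/2}$. Our results also do not settle the question in \cite{Woodstock} that compares exact projection with exact linear minimization.

\appendix
\section*{Appendix A. Proof of Theorem~\ref{thm:prep}}

Take $\zeta$ from Lemma~\ref{lem:access}. For a reduced frame, put $H=3d\,\zeta^{k+1}$ and $z=\frac1{2k}\sum_iv_i$, with $z=0$ if $k=0$. Run Algorithm~\ref{alg:frame} with the following test.
\begin{enumerate}[(1)]
\item Apply Lemma~\ref{lem:access} to each of the $2k$ functions $\pm\lambda_i$.
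\item If $k<d$, query $z+Hu$ for $n=\lceil6d\gamma^d\log(3J)\rceil$ independent uniform unit vectors $u$ orthogonal to the frame.
\end{enumerate}
By Lemma~\ref{lem:phases}, the number of calls is as claimed.

Suppose that $P\ne C$ and step (1) ends without an escape. The points it returns lie in $B_V$, so $\|\lambda(x)\|_\infty\le2+\tau\le3$ for all $x\in P$. Follow a segment from $0$ to a point of $C\setminus P$, and let $x$ be its last point in $P$. A constraint of $MB_V$ is tight at $x$. Since $3<2M$, we get $\|x^\perp\|=2M\zeta^{k+1}$, and in particular $k<d$. With $t=1/(8d)$,
\[
z+tx^\perp=tx+\sum_{i=1}^k\Bigl(\frac1{2k}-t\lambda_i(x)\Bigr)v_i .
\]
The coefficients on the right are nonnegative and sum to at most $\frac12+(3k+1)t\le1$. As $0\in C$, this point lies in $C$. Moreover $\|tx^\perp\|=H$. Hence $C$ contains the segment $[z,z+Hu^*]$, where $u^*=x^\perp/\|x^\perp\|$.

Define $\psi\in(0,\pi/2)$ by $\sin\psi=(1-1/d)/\gamma$. If $\ip u{u^*}\ge\cos\psi$, then $d_C(z+Hu)\le H\sin\psi$. The answer $p$ then satisfies
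\[
\|p^\perp\|\ge H-\gamma H\sin\psi=H/d=3\zeta^{k+1},
\]
so it is an escape. By Lemma~\ref{lem:cap}, each $u$ has this property with probability at least
\[
\frac{(1-1/d)^{d-1}}{2d\,\gamma^d}\ge\frac1{6d\,\gamma^d}.
\]
Conditionally on the past, a test with $P\ne C$ therefore ends without an escape with probability at most $1/(3J)$. A union bound over at most $J$ tests proves the first claim. If $P=C$, all answers lie in $P$, and the second claim is Lemma~\ref{lem:access}. \qed

\section*{Appendix B. Proof of Proposition~\ref{prop:detect}}

The hypotheses give $1/d\le\eps^2\le b\le d\gamma^2$. Let $x^*$ minimize $\ip g\cdot$ over $C$. Then
\begin{equation}\label{eq:xstar}
\|x-x^*\|\le1,\qquad\ip g{x-x^*}\ge\eps\qquad(x\in P).
\end{equation}
For $\theta\in[0,1]$, define
\[
X=\frac{d_P^2-\gamma^2d_C^2}{2\sigma^2},\qquad
F_\theta(y)=\frac{(1-\theta)\,d_P(y)^2+\theta\gamma^2d_C(y)^2}{2\sigma^2}+\beta\ip gy .
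\]
Each $F_\theta$ is convex, and $F_\theta=F_0-\theta X$. We must bound $\mu\{X>0\}$ from below. Put $\Omega=B(0,2)$ and, for $m\ge1$,
\[
Z(\theta)=\int_\Omega e^{-F_\theta},\qquad
W(m)=\int_{\RR^d}\exp\Bigl(-\frac{m\,d_P(y)^2}{2\sigma^2}-\beta\ip gy\Bigr)dy .
\]

\paragraph{Step 1: the decay of $W$.}
Let $\EE_m$ denote expectation under the normalized integrand of $W(m)$. The map $r(y)=y-\proj_Py$ is the gradient of $d_P^2/2$. It is $1$-Lipschitz, so $\operatorname{div}r\le d$ almost everywhere. The density has Gaussian tails, so integration by parts gives
\[
\EE_m\ip{Y}{m\sigma^{-2}r+\beta g}=\EE_m\operatorname{div}Y
\]
for every Lipschitz vector field $Y$. The choice $Y=g$ yields $\EE_m\ip gr=-\beta\sigma^2/m$. The choice $Y=r$ then yields
\begin{equation}\label{eq:moment}
\EE_m\,d_P^2\le d\sigma^2\Bigl(\frac1m+\frac b{m^2}\Bigr).
\end{equation}
Since $(\log W)'(m)=-\EE_m\,d_P^2/(2\sigma^2)$, integration over $[1,m]$ gives
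\begin{equation}\label{eq:W}
W(m)\ge W(1)\exp\Bigl(-\frac d2\Bigl[\log m+b\Bigl(1-\frac1m\Bigr)\Bigr]\Bigr).
\end{equation}
Put $R=2d\gamma\sigma\le1$. Then $R^2\ge2d\sigma^2(1+b)$. By \eqref{eq:moment} and Markov's inequality, the set $\{d_P\le R\}$ carries at least half of the integral $W(m)$.

\paragraph{Step 2: moving toward $x^*$.}
Let $0\le\theta\le\theta_1:=1-1/(8d^2\gamma)$, and set
\[
a=1-\theta,\qquad c=\theta\gamma^2,\qquad m=a+c,\qquad t=\frac{\beta\eps\sigma^2}{a},\qquad s=\frac{ct}{m}.
\]
Then $1\le m<\gamma^2$. The choice of $\sigma$ ensures
\begin{equation}\label{eq:small}
0\le s\le t\le8d^3\gamma^2\sigma\le\frac1{2d},\qquad
\beta sR\le\frac{bd}{a}R\le16d^5\gamma^4\sigma=1 .
\end{equation}
Take $y$ with $d_P(y)\le R$, and let $\tilde y=(1-s)y+sx^*$, which lies in $\Omega$. Let $x=\proj_Py$ and $x_u=(1-u)x+ux^*$. Then $x_t\in C$, $x_s=(ax+cx_t)/m$, and $\tilde y-x_s=(1-s)(y-x)$. By \eqref{eq:xstar},
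\begin{align*}
a\,d_P(\tilde y)^2+c\,d_C(\tilde y)^2
&\le a\|\tilde y-x\|^2+c\|\tilde y-x_t\|^2\\
&=m\|\tilde y-x_s\|^2+\frac{ac}{m}\|x-x_t\|^2
\ \le\ m\,d_P(y)^2+\frac{ac}{m}t^2 .
\end{align*}
Also by \eqref{eq:xstar}, $\ip g{\tilde y}\le\ip gy-s(\eps-R)$. The definitions of $s$ and $t$ give
\[
\frac{act^2}{2m\sigma^2}-\beta s\eps=-\frac{bd\eps^2}{2}\Bigl(\frac1a-\frac1m\Bigr).
\]
Combining these three relations with \eqref{eq:small}, we obtain
\[
F_\theta(\tilde y)\le\frac{m\,d_P(y)^2}{2\sigma^2}+\beta\ip gy-\frac{bd\eps^2}{2}\Bigl(\frac1a-\frac1m\Bigr)+1 .
\]
The map $y\mapsto\tilde y$ has Jacobian $(1-s)^d\ge1/2$. We integrate over $\{d_P\le R\}$, apply Step~1, and substitute $a=(\gamma^2-m)/(\gamma^2-1)$. Since $4e<11$, the result is
\begin{equation}\label{eq:Z}
Z(\theta)\ge\frac{W(1)}{11}\,e^{d\,\Phi(m)/2},\qquad
\Phi(m):=-\log m+b\Bigl[\frac{1-\eps^2}{m}+\frac{\eps^2(\gamma^2-1)}{\gamma^2-m}-1\Bigr].
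\end{equation}

\paragraph{Step 3: the exponent.}
The function $\Phi$ is convex on $(0,\gamma^2)$. At $m=\kappa^2$ we have $\gamma^2-m=\gamma^2\eps^2$, so the bracket in \eqref{eq:Z} vanishes. Moreover,
\[
\Phi'(\kappa^2)=-\frac1{\kappa^2}+b\Bigl[\frac{\gamma^2-1}{\gamma^4\eps^2}-\frac1{\gamma^2\kappa^2}\Bigr]
=-\frac1{\kappa^2}+b\,\frac{\kappa^2-1}{\gamma^2\eps^2\kappa^2}=0 .
\]
Hence $\Phi\ge-\log\kappa^2$, and
\begin{equation}\label{eq:Zall}
Z(\theta)\ge\frac{W(1)}{11}\,\kappa^{-d}\qquad(0\le\theta\le\theta_1).
\end{equation}
At $\theta=\theta_1$ the bracket is at least $\eps^2/a-1\ge7d\gamma$. So there $\Phi(m)\ge7\gamma-2\log\gamma\ge5$, and $Z(\theta_1)\ge2W(1)$.

\paragraph{Step 4: the change of measure.}
Let $\pi_\theta$ be the probability measure on $\Omega$ with density $e^{-F_\theta}/Z(\theta)$. On $\Omega$ we have $d_P,d_C\le2$, so $X$ is Lipschitz there with constant $\Lambda=4\gamma^2/\sigma^2$. We claim that, for some $\theta\in[0,\theta_1]$,
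\begin{equation}\label{eq:claim}
I:=\int_{\Omega\cap\{X>0\}}e^{-F_0}\ \ge\ \frac{Z(\theta)}{6e\Lambda}.
\end{equation}
If $\pi_0\{X\le0\}\le1/2$, this holds with $\theta=0$. Otherwise, note that $e^{-F_{\theta_1}}\le e^{-F_0}$ on $\{X\le0\}$, so $\pi_{\theta_1}\{X\le0\}\le W(1)/Z(\theta_1)\le1/2$. By continuity, there is a $\theta$ with $\pi_\theta\{X\le0\}=1/2$.

The isoperimetric inequality of \cite{DF,LS} states that a log-concave probability measure $\pi$ on a convex body $\Omega$ satisfies
\[
\pi(S_3)\ge\frac{2\dist(S_1,S_2)}{\diam(\Omega)}\min\{\pi(S_1),\pi(S_2)\}
\]
for every measurable partition $\Omega=S_1\cup S_2\cup S_3$. Apply it to $\pi_\theta$ with $S_1=\{X\le0\}$, $S_2=\{X\ge1\}$ and $S_3=\{0<X<1\}$. We get $\pi_\theta(S_3)\ge\frac1{2\Lambda}(\frac12-\pi_\theta(S_3))$, which also holds if $S_2$ is empty. Hence $\pi_\theta(S_3)\ge1/(6\Lambda)$. On $S_3$ we have $e^{-F_0}\ge e^{-1}e^{-F_\theta}$, and \eqref{eq:claim} follows.

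Finally, $U\ge F_0$ everywhere and $U\le F_0+2$ on $\Omega$. By \eqref{eq:Zall} and \eqref{eq:claim},
\[
\mu\{X>0\}\ge\frac{e^{-2}I}{W(1)}\ge\frac{\kappa^{-d}}{66e^3\Lambda}\ge\frac{\sigma^2}{6000\,\gamma^2}\,\kappa^{-d},
\]
as required. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:upper}}

If $\eps^2<2/d$, then $\gamma^d\le(1-2/d)^{-d/2}\kappa^d\le6\kappa^d$, and Theorem~\ref{thm:prep} with $\tau=\eps$ gives the result. Assume now that $\eps^2\ge2/d$. Define $\eps_1,\kappa_1>0$ by
\[
\eps_1^2=\eps^2-\frac1{d\gamma^2},\qquad\kappa_1^2=\gamma^2(1-\eps_1^2)=\kappa^2+\frac1d .
\]
Then $\eps_1^2\ge1/d$, $\kappa_1^2\ge1+1/d$, $\kappa_1^d\le2\kappa^d$, and $\eps-\eps_1\ge1/(2d\gamma^2)$. Let $\sigma,\beta,U,\mu,q_0$ be as in Proposition~\ref{prop:detect}, with $\eps_1$ in place of $\eps$ and with $P$ given by the current frame. The numbers $\sigma,\beta,q_0$ do not depend on the frame, and $1/\sigma$, $\beta$ and $\log(1/q_0)$ are at most $\poly(d,\gamma)$.

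\paragraph{The exact chain.}
The function $U$ is $1$-strongly convex and $L_U$-smooth, where $L_U=1+\sigma^{-2}$. Let $y_0$ be uniform in the unit ball. Let $\xi_j\sim\mathcal N(0,I_d/(2L_Ud))$, and let $E_j$ be exponential with mean one, all independent. The Metropolis chain sets $y_j=y_{j-1}+\xi_j$ if
\begin{equation}\label{eq:accept}
U(y_{j-1}+\xi_j)-U(y_{j-1})\le E_j,
\end{equation}
and $y_j=y_{j-1}$ otherwise. For every such $U$, Andrieu, Lee, Power and Wang \cite[Theorem 1]{ALPW} show that one step contracts mean-zero functions in $L^2(\mu)$ by a factor at most $1-10^{-5}/(L_Ud)$. As they note, this bound does not require second derivatives.

On the unit ball, $U\le\sigma^{-2}+\beta+1$. Also $\int e^{-U}\le(2\pi)^{d/2}e^{\beta^2/2}$. The density of $y_0$ with respect to $\mu$ is thus at most $\exp(\poly(d,\gamma))$. So there is a $T=\poly(d,\gamma)$, independent of $P$, such that the law of $y_T$ is within $q_0/4$ of $\mu$ in total variation.

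\paragraph{The simulated chain.}
Put
\[
\tau=\min\Bigl\{\frac{q_0\sigma^2}{16T(T+1)},\ \frac1{2d\gamma^2}\Bigr\},
\]
and take $\zeta$ from Lemma~\ref{lem:access}. Then $\log(1/\tau)$ and $J$ are at most $\poly(d,\gamma)$. A \emph{trial} simulates $T$ steps of the chain and then queries the oracle at the final point. It evaluates each $d_P(y)$ by applying Lemma~\ref{lem:access} to $\varphi=\|\cdot-y\|$. Unless an escape occurs, the computed value lies in $[d_P(y),d_P(y)+\tau]$.

Couple the two chains by using the same $y_0,\xi_j,E_j$. All visited and proposed points have norm at most $S=1+\sum_{j\le T}\|\xi_j\|$, and $\EE S\le T+1$. Since $d_P(y)\le\|y\|$, each computed value of $U$ exceeds the true one by an amount in $[0,2S\tau/\sigma^2]$. Let $\mathcal B$ be the event that, at some step of the exact chain, the two sides of \eqref{eq:accept} differ by at most $2S\tau/\sigma^2$. Outside $\mathcal B$, the two chains agree as long as no escape occurs. Each $E_j$ has density at most $1$ and is independent of $(S,y_{j-1},\xi_j)$, so
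\[
\Pr[\mathcal B]\le4T(T+1)\tau/\sigma^2\le q_0/4 .
\]

Call the frame \emph{bad} if $\min_P\ip g\cdot\ge\min_C\ip g\cdot+\eps_1$. For a bad frame, Proposition~\ref{prop:detect} shows that, with probability at least $q_0/2$, the event $\mathcal B$ fails and $d_P(y_T)>\gamma d_C(y_T)$. This event depends only on $P$, $C$ and the random choices of the trial. When it occurs, the trial meets an escape whatever the oracle does: either one occurs during the simulation, or the final query is $y_T$ and its answer lies outside $P$.

\paragraph{The algorithm.}
Run Algorithm~\ref{alg:frame} with the following test. Perform $n=\lceil(2/q_0)\log(3J)\rceil$ independent trials, and then apply Lemma~\ref{lem:access} to $\varphi=\ip g\cdot$. When the algorithm stops, output the point $x$ returned by this last step.

Conditionally on the past, a test of a bad frame ends without an escape with probability at most $(1-q_0/2)^n\le1/(3J)$. By Lemma~\ref{lem:phases}, the final frame is bad with probability at most $1/3$. If it is not bad, then $x\in C$ and
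\[
\ip gx\le\min_P\ip g\cdot+\tau\le\min_C\ip g\cdot+\eps_1+\tau\le\min_C\ip g\cdot+\eps .
\]
The number of calls is at most $JnT\poly(d,\log(1/\tau))\le\kappa^d\poly(d,\gamma)$. \qed

\section*{Appendix D. Proof of Theorem~\ref{thm:turing}}

We use two published results. The first is the weighted reconstruction algorithm of Guruswami and Sudan \cite{GS}. Given nonnegative integer weights $W_{uv}$ for $(u,v)\in\FF_q^2$, it lists all polynomials $f$ over $\FF_q$ of degree at most $n$ such that
\begin{equation}\label{eq:gs}
\sum_{u\in\FF_q}W_{u,f(u)}>\Bigl(n\sum_{u,v}W_{uv}^2\Bigr)^{1/2},
\end{equation}
in time polynomial in $n$, $q$ and the total weight. The second is the theorem of Valiant and Vazirani \cite{VV}. It says that $\mathrm{NP}=\mathrm{RP}$ if satisfiability can be decided in randomized polynomial time for formulas with at most one satisfying assignment.

\paragraph{The sets.}
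Let $\phi$ be such a formula, in $n$ variables. We choose a power $q$ of $4$ that is polynomial in $n$, and set $d=q^2+1$. We also choose $\eps'>\eps$ such that $\eps'$ and $\sqrt{1-\eps'^2}$ are rational and, in the notation of \eqref{eq:w},
\begin{equation}\label{eq:qcond}
1-\kappa'^{-2}\ge4n/q .
\end{equation}
In case (a), rational points are dense on the unit circle, so we can fix such an $\eps'$ with $\kappa'>1$ and then take $q=\mathcal O(n)$. In case (b), take the least $q$ with $q^{2\alpha}\ge16n$, and let $\eps'=2\sqrt q/(q+1)>d^{-1/4}$. Then $\sqrt{1-\eps'^2}=(q-1)/(q+1)$, and \eqref{eq:qcond} follows from
\[
\frac{q+1}{q-1}\Bigl(1-\frac{4n}{q}\Bigr)^{-1/2}\le1+\frac{8n}{q}\le1+\frac{q^{2\alpha}}{2q}\le\gamma .
\]

Label the standard basis of $\RR^d$ as $g$ and $e_{uv}$, for $(u,v)\in\FF_q^2$. For $s\in\{0,1\}^n$, define
\[
f_s(u)=\sum_{i=1}^ns_iu^{i-1},\qquad z_s=\frac1{\sqrt q}\sum_{u\in\FF_q}e_{u,f_s(u)} .
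\]
Each $z_s$ is a rational unit vector orthogonal to $g$. The string $(\phi,1^d)$ describes
\[
C_\phi=\conv\bigl(\{0\}\cup\{w(z_s):\ \phi(s)=1\}\bigr),
\]
which is either $\{0\}$ or a segment of length $1$.

\paragraph{Linear minimization is hard.}
If $\phi$ is unsatisfiable, an $\eps$-LMO must return $0$. If $\phi$ is satisfiable, the minimum of $\ip g\cdot$ is $-\eps'<-\eps$, so it must return a nonzero point. A randomized polynomial-time $\eps$-LMO therefore implies $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Coarse projection is easy.}
Let $y$ be a rational query. If $y'=0$, return $0$, which is valid by Lemma~\ref{lem:zero}. Otherwise compute the integers
\[
W_{uv}=\bigl\lceil q\max\{y_{uv},0\}/\|y'\|\bigr\rceil\in\{0,\dots,q\}
\]
by comparing squares, and list the polynomials that satisfy \eqref{eq:gs}. If one of them is $f_s$ with $\phi(s)=1$, then $C_\phi=[0,w(z_s)]$, and we return the exact projection onto this segment. If not, return $0$. All of this takes polynomial time.

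It remains to check the answer $0$ when a satisfying assignment $s$ exists but $f_s$ is not listed. The triangle inequality gives $(\sum W_{uv}^2)^{1/2}\le2q$. Since $f_s$ violates \eqref{eq:gs},
\[
q^{3/2}\,\frac{\ip{y'}{z_s}}{\|y'\|}\le\sum_uW_{u,f_s(u)}\le2q\sqrt n .
\]
By \eqref{eq:qcond}, this gives $\ip{y'}{z_s}\le\sqrt{1-\kappa'^{-2}}\,\|y'\|$. Lemma~\ref{lem:zero} now shows that $0$ is a $\gamma$-projection of $y$ onto $C_\phi$. \qed

\end{document}
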